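\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\K{\mathbf{K}}
\def\Q{\mathbf{Q}}
\def\P{\mathbf{P}}
\def\y{\mathbf{y}}

\title[Finite convergence at a linear order]{Convex polynomial optimization: finite convergence at an order linear in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lasserre proved that the moment relaxations of a convex polynomial program converge finitely if the objective has a positive definite Hessian and the constraints satisfy Slater's condition and an Archimedean condition. The order of the first exact relaxation cannot be bounded in terms of the number $n$ of variables and the degree $d$. We show that, once the objective is given a localizing matrix like the constraints, the relaxation of order $C_d\,n$ is exact for {\it every} convex polynomial program. None of the three hypotheses is needed, and the order depends neither on the coefficients nor on the number of constraints. Linear growth in $n$ is optimal, already for strongly convex quartics on a ball. The proof rests on a Positivstellensatz for convex polynomials whose degree is linear in $n$. Under Slater's condition it also yields one explicit semidefinite program, of order $C_d(m+1)n$, that is exact for convex programs with $m$ constraints.
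\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Motivation}
Consider the problem
\begin{equation}\label{pbp}
\P:\quad f^*=\inf\{f(x):x\in\K\},\qquad
\K=\{x\in\R^n: g_j(x)\geq0,\ j=1,\ldots,m\}.
\end{equation}
We call $\P$ a {\it convex program of degree $d$} if $f,-g_1,\ldots,-g_m$ are convex polynomials of degree at most $d$. In \cite{source}, Lasserre studied whether the moment approach \cite{lasserre1}, which was designed for nonconvex problems, behaves better on such programs. Two forms of better behavior are desirable: exactness without regularity assumptions, and an order of exactness that is the same for all instances of a given size. We obtain both, and we determine how that order grows with $n$.

\subsection*{Background}
I. Let $\Q_r$ be the standard relaxation of order $r$. The finite convergence theorem \cite[Theorem 3.4]{source} says that some $\Q_r$ is exact if $\P$ is convex, Slater's condition holds, the quadratic module of the $g_j$ is Archimedean, and $\nabla^2f\succ0$ on $\K$. De Klerk and Laurent \cite{dkl} require the Hessian condition only at the minimizer. Jeyakumar, Pham and Li \cite{jpl} treat noncompact sets under a Hessian condition on the Lagrangian, and Nie \cite{nie} treats nonconvex problems under second order optimality conditions. Recently {\DJ}ura\v{s}inovi\'c and Lasserre \cite{hidden} allowed objectives that are convex only on $\K$, and expressed the order through the degree of a certificate for $\nabla^2f\succeq0$.

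None of these results bounds the order in terms of $n$ and $d$, as \cite[Theorem 3.3]{source} does for SOS-convex data. For $\Q_r$ no such bound exists \cite{dkl}, and without a Hessian condition finite convergence can fail altogether; see Remark \ref{necessary}. A theorem covering all convex programs must therefore use the objective differently.

II. A familiar alternative is to add the constraint $f\leq\gamma$ and to look for the least $\gamma$ for which the relaxation remains feasible; see e.g.\ \cite{parrilo,oz}. Its exactness is a question about degrees in the Positivstellensatz. For general polynomials, the bound of Lombardi, Perrucci and Roy \cite{lpr} is a tower of five exponentials. Reznick's bound \cite{reznick} is far smaller, but it applies only to positive definite forms and depends on the ratio between their extreme values on the sphere. The convex Positivstellensatz recalled in \cite[Theorem 3.1]{source} is a density statement and gives no uniform degree.

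III. In the negative direction, Blekherman \cite{blekherman} proved that some convex forms are not sums of squares, and Saunderson \cite{saunderson} found an explicit one. These examples do not tell how the degree of a certificate with denominators must grow with $n$.

\subsection*{Contribution}
On issue I, let $\gamma_r$ be the bound obtained from $\Q_r$ by replacing the scalar inequality $L_\y(f)\leq\gamma$ with the localizing constraint for $\gamma-f$; see \eqref{level}. Our main result, Theorem \ref{main}, is that
\[
\gamma_r=f^*\qquad\text{for every convex program of degree $d$ and every } r\geq C_d\,n.
\]
The set $\K$ may be unbounded or have empty interior, and the minimizers may be degenerate or not unique. At the same order the unmodified relaxation $\Q_r$ decides whether $\K$ is empty. Computing $\gamma_r$ is a semidefinite feasibility problem with one scalar parameter. Under Slater's condition, Theorem \ref{kkt} removes the parameter at the price of a factor $m+1$ in the order.

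On issue II, Theorem \ref{psatz} gives a certificate of degree at most $C_d\,n$ for every convex polynomial with minimum zero. Consequently, Hilbert's 17th problem for convex polynomials of fixed degree has a solution whose degree is linear in $n$. Two auxiliary results may be of separate interest. A convex polynomial with minimum zero at the origin is comparable to a sum of $d-1$ powers of seminorms, with constants independent of $n$ (Theorem \ref{structure}). Moreover, Reznick's theorem has a version for arbitrary norms, in which one denominator serves all subspaces (Theorem \ref{rez}).

On issue III, Theorem \ref{lower} exhibits strongly convex quartics on a ball for which both $\Q_r$ and $\gamma_r$ are inexact up to order $cn$. Hence, for each fixed $d\geq4$, the least order at which $\gamma_r$ is exact for all convex programs of degree $d$ is $\Theta(n)$.

The constant $C_d$ produced by our proof is very large, and we do not estimate it.

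\section{Notation and preliminary results}

Throughout, $d\geq2$ is fixed. We write $a\lesssim b$ if $a\leq Cb$ for a constant $C>0$ that depends only on $d$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants in $O(\cdot)$ follow the same convention. The Euclidean norm is $|x|$, the variables of a polynomial are $X=(X_1,\ldots,X_n)$, and SOS means a sum of squares of polynomials. Slater's condition means that all $g_j$ are positive at some common point. We often use the following fact: if $B_i$ and $A_i-B_i$ are SOS for each $i$, then so is $\prod A_i-\prod B_i$.

\subsection*{Moment and localizing matrices}
A vector $\y=(y_\alpha)_{|\alpha|\leq2r}$ defines a linear functional on polynomials of degree at most $2r$ by $L_\y(X^\alpha)=y_\alpha$. The matrix $M_s(g\,\y)$ has entries $L_\y(gX^{\alpha+\beta})$, $|\alpha|,|\beta|\leq s$, and $M_s(\y)$ is the case $g=1$. Thus $M_s(g\,\y)\succeq0$ says that $L_\y(\sigma g)\geq0$ for every SOS $\sigma$ of degree at most $2s$.

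\begin{lemma}\label{cs}
Let $M_r(\y)\succeq0$, let $\rho=\sum_iw_i^2$, and let $k$ be a power of two with $\deg\rho^k\leq2r$. If $L_\y(\rho^k)=0$, then $L_\y(\rho)=0$, and $L_\y(w_iv)=0$ whenever $\deg v\leq r$.
\end{lemma}
\begin{proof}
Repeated use of $L_\y(u)^2\leq L_\y(1)L_\y(u^2)$ gives $L_\y(\rho)=0$. So $L_\y(w_i^2)=0$, and $L_\y(w_iv)^2\leq L_\y(w_i^2)L_\y(v^2)=0$.
\end{proof}

\subsection*{Three classical results}
We use the following theorems.
\begin{itemize}
\item[(F1)] A convex polynomial that is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there \cite{bk}.
\item[(F2)] If a symmetric matrix polynomial $G(\tau)$ in one variable is positive semidefinite for all real $\tau$, then $G=B^TB$ for a real matrix polynomial $B$; see e.g.\ \cite{clr}. Necessarily $2\deg B\leq\deg G$.
\item[(F3)] If a polynomial $u$ vanishes on a set $\{h_i\geq0,\ h'_j=0\}$ defined by finitely many polynomials, then for some $\nu\geq1$ the polynomial $-u^{2\nu}$ is congruent, modulo the ideal of the $h'_j$, to a sum of products of squares and of the $h_i$. This is the Krivine--Stengle Positivstellensatz \cite[Theorem 4.4.2]{bcr}.
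\end{itemize}

\subsection{Two hierarchies of relaxations}
Put $r_0=\lceil(\deg f)/2\rceil$ and $r_j=\lceil(\deg g_j)/2\rceil$. For $r\geq\max_{j\geq0}r_j$ let
\[
\mathcal M_r=\{\y:\ y_0=1,\ M_r(\y)\succeq0,\ M_{r-r_j}(g_j\,\y)\succeq0,\ j=1,\ldots,m\}.
\]
The standard relaxation $\Q_r$ minimizes $L_\y(f)$ over $\mathcal M_r$. The relaxation with localized objective is
\begin{equation}\label{level}
\gamma_r=\inf_{\gamma,\y}\,\{\gamma:\ \y\in\mathcal M_r,\ M_{r-r_0}((\gamma-f)\,\y)\succeq0\},
\end{equation}
where $\inf\emptyset=+\infty$. Keeping only the top left entry of the last matrix gives back $\Q_r$. Evaluation at a point $x\in\K$ is feasible for $\gamma=f(x)$. Therefore
\begin{equation}\label{sandwich}
\inf\Q_r\leq\gamma_r\leq f^*.
\end{equation}
For fixed $\gamma$ the constraints in \eqref{level} are linear matrix inequalities, and they become weaker as $\gamma$ increases.

\subsection{Convex polynomials and seminorms}
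Let $p$ be a convex polynomial of degree at most $d$ with $p\geq0$ and $p(0)=0$. Write $p=p_2+\cdots+p_d$, where $p_l$ is homogeneous of degree $l$. The indices $k,l$ range over $\{2,\ldots,d\}$ in this subsection. The estimate in the next lemma is classical; compare \cite{bnw}.

\begin{lemma}\label{ray}
We have
\[
p(x)\ \asymp\ \langle\nabla p(x),x\rangle-p(x)\ \asymp\ \sum_l|p_l(x)|.
\]
The zero set $Z$ of $p$ is a linear subspace, and $p$ is invariant under translation by $Z$.
\end{lemma}
\begin{proof}
Let $\varphi(s)=p(sx)$, so that $\varphi''\geq0$. The first two quantities are $\int_0^1(1-s)|\varphi''|\,ds$ and $\int_0^1s|\varphi''|\,ds$. Thus all three are norms of $\varphi''$ in the space of univariate polynomials of degree at most $d-2$, and they are equivalent. It follows that the convex set $Z$ is closed under multiplication by real scalars, so it is a subspace. For $z\in Z$, the polynomial $s\mapsto p(x+sz)$ lies between $0$ and $(p(2x)+p(2sz))/2=p(2x)/2$. Hence it is constant.
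\end{proof}

Assume now that $Z=\{0\}$. For $t>0$, let $\|\cdot\|_t$ be the norm whose unit ball is $\{x:p(x)+p(-x)\leq t\}$, and put $n_l(x)=|p_l(x)|^{1/l}$. On the unit sphere of this norm, Lemma \ref{ray} gives $\sum_l|p_l(x)|\asymp t$. By homogeneity and then by polarization,
\begin{equation}\label{gauge}
\|x\|_t\asymp\max_l\,t^{-1/l}n_l(x),\qquad
|\langle\nabla p_l(x),v\rangle|\lesssim t\,\|x\|_t^{l-1}\|v\|_t.
\end{equation}
The functions $n_l$ need not be convex. We show that they can be replaced by the seminorms
\[
N_k(x)=\inf\Big\{\sum_it_i^{1/k}\|x_i\|_{t_i}:\ x=\sum_ix_i\ \text{(a finite sum)},\ t_i>0\Big\}.
\]
A different structure theorem, which provides a quadratic minorant, is due to Slot, Steurer and Wiedmer \cite{ssw}. Here we need a two-sided estimate at all scales.

\begin{theorem}\label{structure}
For all $x\in\R^n$ and $t>0$,
\begin{equation}\label{semi}
\max_k\,t^{-1/k}N_k(x)\ \leq\ \|x\|_t\ \lesssim\ \max_k\,t^{-1/k}N_k(x).
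\end{equation}
In particular $p\asymp\sum_kN_k^k$.
\end{theorem}
\begin{proof}
The left inequality holds by definition. The last assertion follows from \eqref{semi} with $t=p(x)+p(-x)$. We derive the right inequality from the following claim.

\smallskip
{\it There are $\eta,\epsilon\in(0,1)$, depending only on $d$, such that $N_k(x)\geq\epsilon$ whenever $n_k(x)=1$ and $n_l(x)\leq\eta$ for all $l\neq k$.}
\smallskip

Fix $x\neq0$. Call $t$ {\it good} if one of the numbers $t^{-1/l}n_l(x)$ is at least $1/\eta$ times each of the others. Replacing $p$ by $p/t$ multiplies $n_l$ and $N_l$ by $t^{-1/l}$. So the claim and \eqref{gauge} give \eqref{semi} for good $t$. Since $|1/k-1/l|\geq d^{-2}$ for $k\neq l$, the values of $\log t$ with $t$ not good lie in at most $d^2$ intervals, each of length at most $2d^2\log(1/\eta)$. Every $t$ is therefore within a bounded factor of a good one. Such a change of $t$ alters both sides of \eqref{semi} by bounded factors, and the theorem follows.

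To prove the claim, fix $k$ and let $\eta\in(0,1)$ be a parameter. Implied constants below do not depend on $\eta$. Put
\[
[v]_t=t^{1/k}\|v\|_t,\qquad n_l(v,t)=t^{1/k-1/l}n_l(v).
\]
By \eqref{gauge}, $c[v]_t\leq\max_ln_l(v,t)\lesssim[v]_t$ for some $c=c(d)\in(0,1)$. With the convention that an empty maximum is $0$, define
\[
U=\max_{l\geq k}n_l(v,t),\quad V=\max_{l<k}n_l(v,t),\quad
\Phi(v,t)=\max\{0,\min\{U,\,2U-\eta V\}\}.
\]
Then $U\leq\Phi+\eta V$. When $t$ decreases, $U$ does not increase and $V$ does not decrease, so $\Phi$ does not increase.

We next check that $\Phi(\cdot,t)$ is Lipschitz for the norm $[\cdot]_t$, with a constant $A=A(d,\eta)\geq1$. Let $\theta=c\eta/2$. The value of $\Phi$ is unchanged if $U$ and $V$ are replaced by their maxima with $\theta[v]_t$. Indeed, if $U<\theta[v]_t$, then $V\geq c[v]_t$ and both values are $0$. If $V<\theta[v]_t$, then $U\geq c[v]_t$ and both values are $U$. It thus suffices to consider the functions $\max\{n_l(v,t),\theta[v]_t\}$. At a point where $n_l(v,t)\geq\theta[v]_t>0$, the function $n_l(\cdot,t)$ is smooth, and by \eqref{gauge} its derivative in a direction $w$ has absolute value $\lesssim\theta^{1-l}[w]_t$. Elsewhere the maximum equals $\theta[v]_t$. This gives the Lipschitz bound.

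Set $\epsilon=\eta/A$, and suppose that $x$ violates the claim. Write $x=\sum_ix_i$ with $\sum_i[x_i]_{t_i}<\epsilon$. Let $y$ be the sum of the terms with $t_i\geq1$, and let $z=x-y$. Build $y$ from $0$ by adding its terms in decreasing order of $t_i$, lowering $t$ to $t_i$ before $x_i$ is added. Each addition raises $\Phi$ by at most $A[x_i]_{t_i}$. Hence $\Phi(y,1)\leq\eta$, and so
\[
\max_{l\geq k}n_l(y)\leq\eta(1+\alpha),\qquad\text{where }\alpha=\max_{l<k}n_l(y).
\]
The same argument applies to $z$, with $t$ increasing, $U$ taken over $l\leq k$, and $V$ taken over $l>k$. It gives
\[
\max_{l\leq k}n_l(z)\leq\eta(1+\beta),\qquad\text{where }\beta=\max_{l>k}n_l(z).
\]
Let $\delta=d^{-2}$. At $t=1/\eta$ we have $[x]_t\lesssim1$, $[y]_t\lesssim1+\alpha$ and $[z]_t\gtrsim\eta^{-\delta}\beta$. The triangle inequality yields $\beta\lesssim\eta^\delta(1+\alpha)$. In the same way, $t=\eta$ yields $\alpha\lesssim\eta^\delta(1+\beta)$. For small $\eta$ it follows that $\alpha+\beta\lesssim\eta^\delta$, and then
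\[
1\lesssim[x]_1\leq[y]_1+[z]_1\lesssim\eta^\delta.
\]
This is impossible once $\eta$ is small enough in terms of $d$.
\end{proof}

\subsection{An extension of Reznick's theorem}
Reznick \cite{reznick} showed that a positive definite form, multiplied by a high power of $|X|^2$, becomes a sum of even powers of linear forms. We replace the Euclidean norm by an arbitrary one. The denominator is a moment of a measure on the dual space, an idea close to Barvinok's approximation of norms by polynomials \cite{barvinok}. The proof uses the comparison between sampling with and without replacement that underlies finite de Finetti theorems \cite{df}.

\begin{theorem}\label{rez}
Let $b\geq2$ be even, let $\kappa\geq1$, and put $J=\lceil\kappa^264^bb^{b+2}\rceil$. Let $W$ be a normed space of finite dimension $w$. Let $Y_1,\ldots,Y_J$ be independent random vectors in $W^*$ with density proportional to $\exp(-\|y\|_*)$. For an integer $R\geq Jw$, define
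\[
\omega(x)=\E\,\langle x,Y_1+\cdots+Y_J\rangle^{2R}.
\]
Let $U\subseteq W$ be any nonzero subspace, and let $H$ be a form of degree $b$ on $U$ such that $\kappa^{-1}\|x\|^b\leq H(x)\leq\kappa\|x\|^b$. Then there is a finite positive measure $\pi$ on the unit sphere of $U^*$ with
\[
\omega(x)H(x)=\int\langle x,\theta\rangle^{2R+b}\,d\pi(\theta)\qquad(x\in U).
\]
\end{theorem}
\begin{proof}
Restrict the $Y_i$ to $U$, keeping the same notation, and put $S=\sum_iY_i$. Let $\nu$ and $\mu$ be the densities of $Y_1$ and $S$ on $U^*$.

Give $(W^*)^J$ the norm $\|z\|=\sum_i\|z_i\|_*$. By the Hahn--Banach theorem, the norm of $U^*$ is the quotient norm for the map $z\mapsto\sum_iz_i|_U$. If $V$ is the kernel of this map and $z$ is any preimage of $y$, then $\mu(y)$ is a constant multiple of $\int_V\exp(-\|z+v\|)\,dv$. Hence $\log\mu$ is $1$-Lipschitz. If we choose $z$ with $\|z\|=\|y\|_*$, then $\|z+v\|\geq\|y\|_*$ and $\|v\|\leq2\|z+v\|$. Thus $\|z+v\|\geq\|y\|_*/2+\|v\|/4$, and we obtain
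\begin{equation}\label{density}
\mu(0)\exp(-\|y\|_*)\ \leq\ \mu(y)\ \leq\ 4^{Jw}\mu(0)\exp(-\|y\|_*/2).
\end{equation}
The same statements hold for $\nu$, with $J$ replaced by $1$.

The random vectors $\xi_i=-\nabla\log\nu(Y_i)$ lie in $U$ and satisfy $\|\xi_i\|\leq1$ almost surely. Let $\bar\xi$ be their average. Integration by parts in $Y_i$ gives $\E[\xi_i\varphi(S)]=\E\nabla\varphi(S)$ for smooth compactly supported $\varphi$. Therefore
\begin{equation}\label{score}
\E[\bar\xi\mid S]=-\nabla\log\mu(S).
\end{equation}
Let $\check H$ be the symmetric $b$-linear form of $H$. Let $\Theta$ be the average of $\check H(\xi_{i_1},\ldots,\xi_{i_b})$ over all tuples of distinct indices. In each term, integrate by parts once in each of the independent variables $Y_{i_1},\ldots,Y_{i_b}$; the exponential decay of $\nu$ justifies this. We find
\begin{equation}\label{parts}
\E\big[\Theta\,\langle x,S\rangle^{2R+b}\big]=\frac{(2R+b)!}{(2R)!}\,H(x)\,\omega(x)\qquad(x\in U).
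\end{equation}
The average over all tuples is $H(\bar\xi)$. The proportion of tuples with a repeated index is at most $b^2/(2J)$. By polarization, $|\check H|\leq\kappa b^b$ on vectors of norm at most one. Hence
\begin{equation}\label{theta}
\Theta\ \geq\ H(\bar\xi)-\kappa b^{b+2}/J\ \geq\ \kappa^{-1}\big(\|\bar\xi\|^b-64^{-b}\big).
\end{equation}

Write $S=s\theta$ with $s=\|S\|_*$, and define
\[
\E_\theta[\,\cdot\,]=\E[\,\cdot\;s^{2R+b}\mid\theta]\,\big/\,\E[s^{2R+b}\mid\theta].
\]
By \eqref{parts}, it suffices to show that $\E_\theta\Theta\geq0$ for almost every $\theta$. By \eqref{theta} and Jensen's inequality, this follows if $\E_\theta\|\bar\xi\|\geq1/64$.

Put $a=2R+b+\dim U-1\geq Jw$ and $I_j=\int_0^\infty s^j\mu(s\theta)\,ds$. Polar coordinates and \eqref{score} give
\[
\E_\theta\|\bar\xi\|\ \geq\ \E_\theta\langle\bar\xi,\theta\rangle
=-\frac1{I_a}\int_0^\infty s^a\,\frac{d}{ds}\mu(s\theta)\,ds=\frac{aI_{a-1}}{I_a}.
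\]
The sequence $(I_j)$ is log-convex by the Cauchy--Schwarz inequality. Together with \eqref{density}, this gives
\[
\Big(\frac{I_a}{I_{a-1}}\Big)^a\leq\frac{I_{2a}}{I_a}\leq4^{Jw}\,2^{2a+1}\,\frac{(2a)!}{a!}\leq(64a)^a,
\]
as required.
\end{proof}

\section{Exact relaxations for convex programs}

\subsection{A convex Positivstellensatz of linear degree}
Let $p$ be a convex polynomial with minimum $0$. By Lemma \ref{ray}, its zero set $Z$ is an affine subspace. Write $\rho_p(x)=\operatorname{dist}(x,Z)^2$. Then $\rho_p=\sum_i\ell_i^2$ for affine polynomials $\ell_i$ that generate the ideal of $Z$.

\begin{theorem}\label{psatz}
For all $d\geq2$ and $\kappa\geq1$ there is a constant $C=C(d,\kappa)$ with the following property. Let $p,q\in\R[X]$ have degree at most $d$. Suppose that $p$ is convex with minimum $0$, and that $\kappa^{-1}p\leq q\leq\kappa p$ on $\R^n$. Then
\begin{equation}\label{cert}
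\sigma\,q=\rho_p^{\,k}+\sigma'
\end{equation}
for some SOS polynomials $\sigma,\sigma'$ of degree at most $Cn$. Here $k\leq Cn$ is a power of two that depends only on $n,d,\kappa$.
\end{theorem}

The main case is $q=p$. We first construct a certificate at each scale $t$, depending polynomially on a root of $1/t$. We then eliminate that root by an identity that does not involve $n$.

\begin{proof}
In this proof, constants may also depend on $\kappa$. The case $p=0$ is trivial. Translate so that $0\in Z$. The polynomial $q$ is bounded on each translate of $Z$, so it is constant there. Restricting to $Z^\perp$, we may assume that $Z=\{0\}$ and $\rho_p=|X|^2$. It suffices to obtain \eqref{cert} for some $k=O(n)$, since multiplication by a power of $\rho_p$ increases $k$.

\smallskip
{\it Step 1: a positive polynomial at each scale.}
Let $D=2\cdot d!$ and $e_l=D^2/l$ for $2\leq l\leq d$. Choose positive semidefinite quadratic forms $\beta_l\leq N_l^2$ having the same kernels as the $N_l$. By \eqref{semi}, $\sum_l\beta_l$ is positive definite. Define
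\[
a_l=p_l^{D/l}+\beta_l^{D/2},\qquad F(X,\tau)=\sum_l\tau^{e_l}a_l(X).
\]
Each $a_l$ is an SOS form of degree $D$, because $D/l$ is even. For $\tau\neq0$ put $t=\tau^{-D}$. By Lemma \ref{ray}, \eqref{gauge} and \eqref{semi},
\[
F(x,\tau)\asymp\|x\|_t^D,\qquad
\min\{\|x\|_t^2,\|x\|_t^d\}\lesssim\tau^Dq(x)\lesssim\max\{\|x\|_t^2,\|x\|_t^d\}.
\]
If $F\geq1/2$, then $\tau^Dq\gtrsim1$. Otherwise $(F-1)^2\geq1/4$. So there is a constant $c>0$ such that $\tau^Dq+(F-1)^2\geq2c$ everywhere. The polynomial
\[
H=\tau^Dq+(F-1)^2-c
\]
is then at least $\max\{c,(F-1)^2/2\}$. Consequently $H(x,\tau)\asymp\max\{1,\|x\|_t\}^{2D}$, uniformly in $\tau\neq0$.

\smallskip
{\it Step 2: one denominator for all scales.}
Let
\[
W=\R\oplus\bigoplus_l\,\R^n/\ker N_l,\qquad
\|(v_0,(v_l))\|=\max\{|v_0|,\ \max_lN_l(v_l)\}.
\]
Then $\dim W\leq dn$. Define $\iota_\tau:\R^{n+1}\to W$ by $\iota_\tau(x_0,x)=(x_0,(\tau^{D/l}x)_l)$. For $\tau\neq0$, Theorem \ref{structure} gives
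\[
\|\iota_\tau(x_0,x)\|\asymp\max\{|x_0|,\|x\|_t\}.
\]
Thus $\iota_\tau$ is injective. The homogenization $x_0^{2D}H(x/x_0,\tau)$, regarded as a form on the image of $\iota_\tau$, is comparable to $\|\cdot\|^{2D}$ uniformly in $\tau$. Theorem \ref{rez}, with $b=2D$, provides a single form $\omega$ of degree $2R=O(n)$ that works for all these subspaces. Put
\[
\Omega(X,\tau)=\omega(\iota_\tau(1,X)).
\]
This polynomial has total degree $O(n)$. For every $\tau\neq0$, the product $\Omega H$ is a positive mixture of $2(R+D)$-th powers of affine polynomials in $X$.

Write $\Omega H=\langle G(\tau),(1,X)^{\otimes2(R+D)}\rangle$ with $G(\tau)$ a symmetric tensor. This tensor is unique, and its entries are polynomials in $\tau$ of degree $O(n)$. Regard it as a square matrix by splitting the tensor factors into two equal groups. For $\tau\neq0$ it is a positive mixture of matrices $\theta^{\otimes(R+D)}(\theta^{\otimes(R+D)})^T$. Hence $G(\tau)\succeq0$ for all real $\tau$. By (F2), $\Omega H$ is SOS in $\R[X,\tau]$.

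The norm of $W^*$ is the sum of the norms of its components. So the first coordinate $S_0$ of $Y_1+\cdots+Y_J$ is symmetric and independent of the remaining part $S'$. Therefore
\[
\omega(1,v)=\sum_{j=0}^R\binom{2R}{2j}\,\E S_0^{2R-2j}\ \E\langle v,S'\rangle^{2j}.
\]
Each term is SOS, being an average of squares of bounded degree. Thus $\Omega-c_0$ is SOS, where $c_0=\E S_0^{2R}>0$. Dividing the identity $c\Omega+\Omega H-\tau^D\Omega q=\Omega(F-1)^2$ by $cc_0$, we get
\begin{equation}\label{withtau}
1+A-qB=(cc_0)^{-1}\Omega\,(F-1)^2,
\end{equation}
where $A,B\in\R[X,\tau]$ are SOS of degree $O(n)$.

\smallskip
{\it Step 3: elimination of the scale.}
Let $T=\{\sigma'-\sigma q:\ \sigma,\sigma'\in\R[X]\text{ SOS}\}$. This set is closed under sums and products. Below, ``$u\in T$'' also asserts that $\sigma,\sigma'$ have degree $O(n)$. This stronger property is preserved by arbitrary sums and by products of $O(1)$ factors.

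Put $e=e_2=D^2/2$, and consider the polynomial
\[
P_a(s)=s^e-\sum_la_l\,s^{e-e_l}=s^e\big(1-F(X,1/s)\big),
\]
which is monic in $s$. Substitute $\tau=1/s$ in \eqref{withtau} and multiply by $s^{2M}$, with $M=O(n)$ sufficiently large. We obtain
\[
s^{2M}+\sum_j\varepsilon_j\,u_j(X,s)^2\equiv0\pmod{P_a},\qquad\varepsilon_j\in\{1,-q\},
\]
where the $u_j$ have degree $O(n)$. Replace $s^{2M}$ and each $u_j$ by its remainder modulo $P_a$. This multiplies degrees by at most $D$, as one sees by giving $s$ the weight $D$. With $\mathbf v=(1,s,\ldots,s^{e-1})^T$, the result is
\begin{equation}\label{reduced}
\sum_{i=0}^{e-1}w_i\,s^i+\mathbf v^T\Gamma\,\mathbf v\equiv0\pmod{P_a}.
\end{equation}
Here $\Gamma=\sum_j\varepsilon_j\mathbf c_j\mathbf c_j^T$ with $\mathbf c_j\in\R[X]^e$ of degree $O(n)$. By the Cauchy--Binet formula, every principal minor of $\Gamma$ lies in $T$.

The remainder $\sum_iw_is^i$ of $s^{2M}$ is computed by the rule $s^e\mapsto\sum_la_ls^{e-e_l}$. So each $w_i$ is a polynomial in $a_2,\ldots,a_d$ of degree at most $2M$ with nonnegative coefficients. In particular $w_i$ is SOS. If all the $a$'s except $a_l$ are formally set to zero, the remainder has the form $a_l^js^i$. Hence, as a polynomial in the $a$'s, $\sum_iw_i$ contains a pure power of each $a_l$.

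Now regard $a_l$, $w_i$ and the entries of the symmetric matrix $\Gamma$ as independent real variables. Consider the set on which all $a_l$, all $w_i$ and all principal minors of $\Gamma$ are nonnegative, and on which \eqref{reduced} holds. Since $P_a$ is monic, \eqref{reduced} amounts to $e$ polynomial equations. This system depends only on $d$.

The polynomial $\Psi=(\sum_la_l)(\sum_iw_i)$ vanishes on this set. Indeed, if some $a_l$ is positive, then $P_a$ has a positive root. At that root all terms of \eqref{reduced} are nonnegative, so every $w_i$ is zero. By (F3) there is a certificate for $-\Psi^{2\nu}$ whose exponent and degree depend only on $d$. Substitute into it the polynomials $a_l,w_i,\Gamma$ constructed above. The equations are satisfied identically, and each inequality generator becomes an element of $T$. Hence
\[
-\Psi^{2\nu}\in T.
\]

As a polynomial in the $a$'s, $\Psi^{2\nu}$ has nonnegative coefficients and contains a pure power of each $a_l$. Its other monomials are SOS in $X$, and so is $a_l-\beta_l^{D/2}$. It follows that $-\beta_l^{\,j}\in T$ for every $l$, with a common exponent $j=O(n)$. Put $k=dj$. Every monomial in the expansion of $(\sum_l\beta_l)^k$ is divisible by some $\beta_l^{\,j}$, so $-(\sum_l\beta_l)^k\in T$. Finally, $\sum_l\beta_l-\delta|X|^2$ is SOS for some $\delta>0$. Therefore $-|X|^{2k}\in T$, which is \eqref{cert}.
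\end{proof}

\subsection{The general convex case}

\begin{theorem}\label{main}
For every $d$ there is a constant $C_d$ such that the following holds for every convex program $\P$ of degree $d$ in $n$ variables and every $r\geq C_d\,n$.

{\rm(a)} $\K=\emptyset$ if and only if $\Q_r$ is infeasible. In that case
\begin{equation}\label{farkas}
-1=\sigma_0+\sigma\sum_{j=1}^m\lambda_jg_j
\end{equation}
for some $\lambda\in\R^m_+$ and SOS polynomials $\sigma_0,\sigma$ of degree at most $2r-2d$.

{\rm(b)} $\gamma_r=f^*$. If $f^*$ is finite, the infimum in \eqref{level} is attained.

{\rm(c)} Suppose that $f^*$ is finite and Slater's condition holds. Then
\[
\sigma\,(f-f^*)=\sigma_0+\sigma\sum_{j=1}^m\lambda_jg_j
\]
for some $\lambda\in\R^m_+$ and SOS polynomials $\sigma_0$ and $\sigma\neq0$ of degree at most $2r-2d$. If moreover $f$ is strictly convex, then $L_\y(X)$ is the minimizer of $\P$ for every optimal solution of \eqref{level}.
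\end{theorem}
\begin{proof}
(a) If $\K\neq\emptyset$, evaluation at a point of $\K$ is feasible for $\Q_r$. Suppose that $\K=\emptyset$. By (F1), the convex program
\[
\min_{x,u}\,\{u:\ g_j(x)+u\geq0,\ j=1,\ldots,m\}
\]
attains its value $u^*$, so $u^*>0$. This program satisfies Slater's condition. Lagrange duality gives $\lambda\in\R^m_+$ such that $h=-\sum_j\lambda_jg_j\geq u^*$ on $\R^n$. By (F1) again, $h$ attains its infimum. Rescale $\lambda$ so that $\min h=1$.

Apply Theorem \ref{psatz} to $q=p=h-1$. Write $\rho_p=\sum_i\ell_i^2$ and $p=\sum_i\ell_iv_i$ with $\deg v_i<d$, and put $v=\sum_iv_i^2$. By Lagrange's identity $v\rho_p-p^2$ is SOS, and hence so is $v^k\rho_p^k-p^{2k}$. Multiplying \eqref{cert} by $v^k$ gives
\[
\sigma_1(h-1)=(h-1)^{2k}+\sigma_2,
\]
where $\sigma_1,\sigma_2$ are SOS of degree $O(n)$. By the binomial formula, $(h-1)^{2k}=1+A-hB$ with $A,B$ SOS. Thus
\[
(\sigma_1+B)\,h=1+A+\sigma_1+\sigma_2.
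\]
This is \eqref{farkas}, with degrees $O(n)$. For $\y\in\mathcal M_r$, applying $L_\y$ to \eqref{farkas} would give $-1\geq0$. So $\mathcal M_r=\emptyset$.

(b) Let $\gamma<f^*$. The concave polynomials $\gamma-f,g_1,\ldots,g_m$ are not simultaneously nonnegative at any point. By (a), no $\y$ is feasible in \eqref{level} for this $\gamma$. Together with \eqref{sandwich}, this gives $\gamma_r=f^*$. If $f^*$ is finite, (F1) provides a minimizer, and evaluation at that point attains the infimum.

(c) Let $x^*$ be a minimizer and let $\lambda$ be a vector of Karush--Kuhn--Tucker (KKT) multipliers. The Lagrangian
\begin{equation}\label{lagr}
\Lambda=f-f^*-\sum_j\lambda_jg_j
\end{equation}
is convex, and has minimum $0$ at $x^*$. If $\Lambda=0$, take $\sigma=1$ and $\sigma_0=0$. Otherwise Theorem \ref{psatz} gives $\sigma\Lambda=\rho_\Lambda^k+\sigma'$, where necessarily $\sigma\neq0$. This is the required identity.

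If $f$ is strictly convex, then so is $\Lambda$, and $\rho_\Lambda=|X-x^*|^2$. An optimal $\y$ in \eqref{level} satisfies $L_\y(\sigma\Lambda)\leq0$, so $L_\y(\rho_\Lambda^k)=0$. Lemma \ref{cs} gives $L_\y(X)=x^*$.
\end{proof}

\begin{remark}\label{necessary}
Part (b) is false with $\inf\Q_r$ in place of $\gamma_r$. We recall the reason; see \cite{dkl}. Let $f$ be a convex form that is not SOS \cite{blekherman}, and let $g_1=1-|X|^2$ be the only constraint. Then $f^*=0$. Since $\K$ has interior points, the dual of $\Q_r$ is attained and there is no duality gap. So $\inf\Q_r=0$ would give $f=\sigma_0+\sigma_1g_1$ with $\sigma_0,\sigma_1$ SOS. Comparing the terms of lowest degree would show that $f$ is SOS. Hence for every $r$ there is $\y\in\mathcal M_r$ with $L_\y(f)<0$.

The same $\y$ satisfies $L_\y(f+\epsilon|X|^2)<0$ for small $\epsilon>0$. These perturbed problems meet all the hypotheses of \cite[Theorem 3.4]{source}, yet the first exact order of $\Q_r$ tends to infinity as $\epsilon\to0$. By Theorem \ref{main}, one fixed order of \eqref{level} is exact for all $\epsilon\geq0$.
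\end{remark}

\subsection{A single semidefinite program}
The parameter $\gamma$ can be avoided by imposing first order optimality conditions. This device comes from \cite{nds,dnp}. We represent the multipliers by positive functionals, as in \cite{araujo}, which keeps the constraints linear. What is new is the order at which the relaxation becomes exact.

The unknowns are vectors $\y^0,\ldots,\y^m$, and we write $L_j=L_{\y^j}$. Let $\widehat\Q_r$ be the semidefinite program
\begin{equation}\label{kktsdp}
\left\{\begin{array}{ll}
\inf&L_0(f)\\
\text{s.t.}&\y^0\in\mathcal M_r,\\
&M_r(\y^j)\succeq0,\quad L_j(u\,g_j)=0,\qquad j=1,\ldots,m,\\
&L_0(u\,\nabla f)=\sum_{j=1}^mL_j(u\,\nabla g_j),
\end{array}\right.
\end{equation}
where $u$ runs over the monomials of degree at most $2r-d$.

\begin{theorem}\label{kkt}
For every $d$ there is a constant $C_d$ with the following property. Let $\P$ be a convex program of degree $d$ that satisfies Slater's condition and has finite value, and let $r\geq C_d(m+1)n$. Then $\widehat\Q_r$ is feasible, and every feasible solution has $L_0(f)=f^*$. If $f$ is strictly convex, then $L_0(X)$ is the minimizer of $\P$.
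\end{theorem}
\begin{proof}
The program \eqref{kktsdp} is invariant under translations, so we may assume that $x^*=0$ is a minimizer. Let $\lambda$ and $\Lambda$ be as in \eqref{lagr}. The functionals $L_0(u)=u(0)$ and $L_j(u)=\lambda_ju(0)$ are feasible.

Now take any feasible solution. All polynomials used below have degree $O((m+1)n)$, and we choose $C_d$ so that these degrees are at most $r-d$. Put $\varphi_0=f-f^*$ and $\varphi_j=-g_j$, and let
\[
q_j=\langle\nabla\varphi_j,X\rangle-\varphi_j+\varphi_j(0),\qquad j=0,\ldots,m.
\]
By Lemma \ref{ray}, $q_j\asymp\varphi_j-\varphi_j(0)-\langle\nabla\varphi_j(0),X\rangle$, and the right side is convex with minimum $0$. The last constraint in \eqref{kktsdp} implies $\sum_{j=0}^mL_j(u\langle\nabla\varphi_j,X\rangle)=0$. Since $L_j(ug_j)=0$, this reads
\begin{equation}\label{balance}
\sum_{j=0}^mL_j(uq_j)+L_0(u\varphi_0)+\sum_{j=1}^mg_j(0)L_j(u)=0.
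\end{equation}
If $u$ is SOS, the last sum is nonnegative and $L_0(u\varphi_0)\geq L_0(u\Lambda)$. Set $q_{m+1}=\Lambda$, $L_{m+1}=L_0$ and $I=\{0,\ldots,m+1\}$. Then
\begin{equation}\label{neg}
\sum_{i\in I}L_i(uq_i)\leq0\qquad\text{for SOS }u.
\end{equation}

Theorem \ref{psatz} gives $\sigma_iq_i=\rho_i^k+\sigma_i'$ with a common $k$, where $\rho_i$ is the squared distance to the zero set of $q_i$. Put
\[
u_i=\sigma_i(1+q_i^2)=\sigma_i(1-q_i)^2+2\sigma_iq_i.
\]
Both $u_i-\rho_i^k$ and $u_iq_i-\rho_i^k$ are SOS. For nonempty $A\subseteq I$ let $\rho_A=\prod_{j\in A}\rho_j$. We prove by downward induction on $|A|$ that $L_i(\rho_A)=0$ for all $i\in A$.

Use \eqref{neg} with $u=\rho_A^k\prod_{j\in A}u_j$. If $i\notin A$, then $L_i(\rho_A\rho_i)=0$ by the induction hypothesis. Write $\rho_A=\sum w^2$ and $\rho_i=\sum\ell^2$, where $q_i$ belongs to the ideal of the affine polynomials $\ell$. Then $uq_i$ is a sum of multiples of the products $w\ell$. Lemma \ref{cs} gives $L_i(uq_i)=0$. If $i\in A$, then $uq_i-\rho_A^{2k}$ is SOS. So \eqref{neg} forces $L_i(\rho_A^{2k})=0$ for all $i\in A$, and Lemma \ref{cs} completes the induction step. For $A=I$ the same argument needs no hypothesis.

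Taking $A=\{i\}$, we get $L_i(\rho_i)=0$, and hence $L_i(q_i)=0$, for every $i\in I$. Now \eqref{balance} with $u=1$ gives $L_0(\varphi_0)\leq0$, while $L_0(\varphi_0)\geq L_0(\Lambda)=0$. Thus $L_0(f)=f^*$. If $f$ is strictly convex, then $\rho_0=|X|^2$, so $L_0(X)=0$.
\end{proof}

\section{Optimality of the linear order}

The problems in the next theorem satisfy all the hypotheses of \cite[Theorem 3.4]{source}.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that, for all large $n$, there is a quartic $f$ in $n$ variables with $\nabla^2f\succeq I_n$ on $\R^n$ and with the following property. For $\K=\{x:n-|x|^2\geq0\}$,
\[
\inf\Q_r\leq\gamma_r<f^*=0\qquad\text{whenever }2\leq r\leq cn.
\]
\end{theorem}

We make a random 3XOR instance convex. Fix an integer $\Delta$. Choose independently $\Delta n$ uniform triples $E\subseteq\{1,\ldots,n\}$, each with an independent uniform sign $b_E$. Write $X^E=\prod_{i\in E}X_i$ and $X_E=(X_i)_{i\in E}$. We use the following theorem of Grigoriev \cite{grigoriev} and Schoenebeck \cite{schoenebeck}.
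\begin{itemize}
\item[(F4)] There is $c=c(\Delta)>0$ such that, with probability tending to $1$ as $n\to\infty$, there is a linear functional $L$ on polynomials of degree at most $2\lfloor cn\rfloor$ with these properties: $L(1)=1$, $L$ is nonnegative on squares, and $L$ vanishes on all multiples of $X_i^2-1$ and of $X^E-b_E$ in its domain.
\end{itemize}
The estimate of the Hessian below follows the separation into light and heavy pairs from \cite{fks}.

\begin{proof}[Proof of Theorem \ref{lower}]
Set
\[
\epsilon=1/20,\qquad\delta=\epsilon^2/2,\qquad\beta=\epsilon^2\delta/24,\qquad\alpha=(\beta/9)^2.
\]
Fix $\Delta$ so large that $\beta\Delta\geq4$ and $15\sqrt\Delta/(\epsilon\delta^2\alpha)\leq\epsilon\Delta/2$. Let $\varphi=\sum_Eb_EX^E$, and let $\mathcal T(x,y,z)$ be its third derivative, a symmetric trilinear form. With probability tending to $1$, the following two statements hold.
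\begin{itemize}
\item[(i)] $|\mathcal T(x,y,z)|\leq15n\sqrt\Delta$ for all $x,y,z\in[-1,1]^n$.
\item[(ii)] For every set $S$ of at most $\alpha n$ indices, at most $\beta\Delta|S|$ of the triples have two or more elements in $S$.
\end{itemize}
For (i) it suffices to consider sign vectors. Each triple contributes at most $6$ in absolute value. By Hoeffding's inequality, the failure probability is at most $2\cdot8^n\exp(-225n/72)$, which tends to $0$.

For (ii), let $1\leq|S|=s\leq\alpha n$. A given triple has two or more elements in $S$ with probability at most $3(s/n)^2$. The probability that at least $j=\lceil\beta\Delta s\rceil$ triples do so is at most
\[
\big(3\mathrm es/(\beta n)\big)^j\leq(s/n)^{j/2}\leq(s/n)^{2s}.
\]
Summing over $S$ gives at most $\sum_{1\leq s\leq\alpha n}(\mathrm es/n)^s$, which tends to $0$.

Fix an instance that satisfies (i), (ii) and (F4), and define
\[
f=-\varphi+\epsilon\sum_E\big(|X_E|^2+|X_E|^4\big)+\epsilon\Delta|X|^2.
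\]
For $x\in\R^n$ and $|y|=1$,
\begin{equation}\label{hess}
y^T\nabla^2f(x)\,y\geq-\mathcal T(x,y,y)+2\epsilon\sum_E|y_E|^2+4\epsilon\sum_E|x_E|^2|y_E|^2+2\epsilon\Delta.
\end{equation}
Here $\mathcal T(x,y,y)=2\sum_Eb_E\sum_{k\in E}x_ky_iy_j$, with $\{i,j\}=E\setminus\{k\}$.

Write $x=x'+x''$, where $x'$ retains the coordinates with $|x_k|\leq1/\epsilon$. Since $|x''_k|\leq\epsilon x_k^2$,
\[
|\mathcal T(x'',y,y)|\leq\epsilon\sum_E|x_E|^2|y_E|^2.
\]
Let $y'$ retain the coordinates of $y$ with $y_i^2\leq1/(\delta^2\alpha n)$. By (i),
\[
|\mathcal T(x',y',y')|\leq15\sqrt\Delta/(\epsilon\delta^2\alpha)\leq\epsilon\Delta/2.
\]
The difference $|\mathcal T(x',y,y)-\mathcal T(x',y',y')|$ is at most $(2/\epsilon)\sum|y_iy_j|$. This sum runs over the pairs inside the triples, with multiplicity, that contain a coordinate not retained in $y'$.

Let $S=\{i:y_i^2>1/(\alpha n)\}$, so that $|S|\leq\alpha n$. If $y_i$ is not retained and $j\notin S$, then $|y_iy_j|\leq\delta y_i^2$. The remaining pairs form a multigraph on $S$. By (ii), every $S'\subseteq S$ spans at most $3\beta\Delta|S'|$ edges. By successively removing a vertex of least degree, we can orient the edges so that all outdegrees are at most $6\beta\Delta$. For an edge $i\to j$ we use $|y_iy_j|\leq y_i^2/\delta+\delta y_j^2$. Altogether,
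\[
\frac2\epsilon\sum|y_iy_j|\leq\frac2\epsilon\Big(2\delta\sum_E|y_E|^2+\frac{6\beta\Delta}\delta\Big)=2\epsilon\sum_E|y_E|^2+\frac{\epsilon\Delta}2.
\]
Inserting the three estimates in \eqref{hess} gives $\nabla^2f\succeq\epsilon\Delta I_n\succeq I_n$. Since $f(0)=0$ and $\nabla f(0)=0$, we have $f^*=0$.

Modulo the relations in (F4), and without any increase of degree, $n-|X|^2$ reduces to $0$ and $f$ reduces to
\[
\gamma=(-1+13\epsilon)\Delta n<0.
\]
So the localizing matrices of $L$ for $n-|X|^2$ and for $\gamma-f$ vanish. Hence $L$ gives a feasible solution of \eqref{level} with this $\gamma$ for all $2\leq r\leq cn$.
\end{proof}

\begin{remark}
The degree in Theorem \ref{psatz} is also of optimal order for $d\geq4$. Indeed, applying $L$ to an identity $\sigma f=|X|^{2k}+\sigma'$ of degree at most $2\lfloor cn\rfloor$ would give $0\geq\gamma L(\sigma)\geq n^k$.
\end{remark}

\section{Conclusion}
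When the objective is localized, convexity alone makes the moment relaxations exact, and for each fixed degree $d\geq4$ the worst-case order is $\Theta(n)$. The nondegeneracy hypotheses of the earlier finite convergence theorems for convex programs, and the dependence of their order on the coefficients, can thus be traced to the use of the objective through the single number $L_\y(f)$.

Two questions remain open. Our constant $C_d$ comes from a general Positivstellensatz in a number of variables that depends on $d$, and we do not know whether it can be taken polynomial in $d$. Nor do we know whether the factor $m+1$ in Theorem \ref{kkt} is needed.

\end{document}
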